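\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{A Classification of the Local Maxima of the Likelihood\\ of Well-Separated Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local maxima of the population likelihood when a mixture of $M$ Gaussians is fitted to a mixture of $K$ Gaussians in $\R^d$, both with equal weights and identity covariances. Earlier work showed that at a local maximum each fitted center lies near a true mean, lies near an average of true means, or receives almost no data. It left open whether the third case can occur and which configurations are realized. We answer both questions.
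First, a separation of order $\min(d,K)+\sqrt{\log M}$ excludes the third case. It also places each center within $O(\sqrt{\min(d,K)+\log M})$ of a true mean or an average of true means, whatever the maximal separation. In both bounds the dependence on $\min(d,K)$ is optimal.
Second, we classify the local maxima for every fixed arrangement of true means, once its scale is large enough. Up to exponentially small errors, they are exactly the fixed points of Lloyd's algorithm on the $K$ true means that have no ties and no empty cells, with any surplus centers placed on cells that contain a single mean.
\end{abstract}

\section{INTRODUCTION}

Gaussian mixture models (GMMs) are usually fitted by local search on the likelihood, most often by the EM algorithm \cite{DLR}. To understand what such a search can return, one needs to know the local maxima. We consider data from a balanced mixture of $K\ge2$ Gaussians with distinct means,
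\begin{equation}\label{eq:model}
f^*(x)=\frac1K\sum_{s=1}^K\phi(x-\mu_s^*),\qquad \phi(x)=(2\pi)^{-d/2}e^{-\|x\|^2/2}.
\end{equation}
The fitted model has $M\ge 2$ centers $\mu=(\mu_1,\dots,\mu_M)$, where $M$ may differ from $K$. Its population log-likelihood, multiplied by $K$ for convenience, is
\begin{equation}\label{eq:L}
L(\mu)=K\,\E_{X\sim f^*}[\log f_\mu(X)],\qquad f_\mu(x)=\frac1M\sum_{i=1}^M\phi(x-\mu_i).
\end{equation}
Known results on $L$ are expressed through the minimal and maximal separations
\[
R_{\min}=\min_{s\ne s'}\|\mu_s^*-\mu_{s'}^*\|,\qquad R_{\max}=\max_{s\ne s'}\|\mu_s^*-\mu_{s'}^*\|.
\]

Srebro \cite{Srebro} asked whether every local maximum of $L$ is global when $M=K$. Jin et al.\ \cite{Jin} showed that this fails for $K\ge3$. Chen, Song, Xi and Zhang \cite{Chen} then proved that, for well-separated mixtures, all local maxima share a common form. The fitted centers split into groups of three kinds: a single center near the average of several true means, several centers near a single true mean, and \emph{near-empty} centers, which receive almost no data.

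This description is incomplete, as recently stressed by Mena \cite{Mena}. We address two questions: (i) can a local maximum have near-empty centers, and what separation and accuracy does such a description really require? and (ii) which of the configurations that it allows are in fact local maxima?

Our first contribution answers (i). Let $d_0=\min(d,K)$. Theorem \ref{thm:structure} shows that if $R_{\min}\ge C(d_0+\sqrt{\log M})$, then no local maximum has a near-empty center. Moreover, every center is within $O(\sqrt{d_0+\log M})$ of a true mean or of the average of the means that it serves. Theorem \ref{thm:lower} shows that the terms $d_0$ and $\sqrt{d_0}$ are optimal. In particular, near-empty centers do occur at strict local maxima when the separation is much smaller than $d_0$. By comparison, the theorem of \cite{Chen} requires a separation polynomial in both $K$ and $M$, and its error bounds grow with $R_{\max}$.

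Our second contribution answers (ii). Fix any arrangement of true means and multiply it by a large factor $R$. Theorem \ref{thm:class} identifies the local maxima of $L$, up to an error $e^{-\Omega(R^2)}$, with an explicit finite list. The list is determined by the partitions of the true means in which each mean is strictly closer to the average of its own group than to any other group average. No general position assumption is needed. Theorem \ref{thm:pattern} gives a non-asymptotic counterpart. Previously, exponentially small errors were obtained for three components on the line \cite{Chen}.

Our starting point is a device that Segol and Nadler \cite{SN} used to analyze EM near the true parameters. They bound an EM weight by keeping only two terms in its denominator. The result is a logistic function of one Gaussian coordinate, and it yields estimates that are free of the dimension and of $R_{\max}$. We apply this reduction at arbitrary parameters, and also under the law of the data assigned to a given center. Combined with Gaussian isoperimetry, it gives a \emph{lower} bound on the curvature matrix that \cite{SN} bound from above. As a consequence, a component at a large distance $\rho$ that is partly assigned to a center creates curvature proportional to $\rho$. The pull of that component on the center is also proportional to $\rho$. The second order optimality condition therefore controls the pull directly, and $R_{\max}$ never enters.

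\subsection{Previous work}

For a balanced mixture of two Gaussians, the global behavior of population EM is understood and there are no spurious local maxima \cite{DTZ,XHM}. For more components, most guarantees are local. Building on \cite{BWY}, the papers \cite{YYS,ZLS} proved convergence of gradient EM and of EM from a neighborhood of the true parameters. Kwon and Caramanis \cite{KC} lowered the required separation to order $\sqrt{\log K}$, using exponential bounds on the weights. Segol and Nadler \cite{SN} sharpened these bounds and enlarged the neighborhood to almost half the separation. An unknown common covariance is treated in \cite{BKL}. These results do not describe the other local maxima.

Spurious local maxima were constructed on the line in \cite{Jin} and in the plane in \cite{Mena}. Our proof that a given configuration is realized follows the strategy of \cite{Jin}, which is to maximize over a region and exclude its boundary.

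The closest works to ours are \cite{Chen} and its predecessor \cite{QZC} on the $k$-means objective. For mixtures of uniform distributions on unit balls, \cite{QZC} obtain the three kinds of groups above with errors of order $K^2\sqrt{R_{\max}}$. From these two papers we take the idea that second order optimality limits the mass near the boundary between fitted centers. Stein's identity was applied to the stationarity equations in \cite{Chen}, who also showed that the likelihood has a unique stationary point when $K=1$.

\section{PROBLEM SETUP AND NOTATIONS}

\subsection{Notations}

The indices $i,j\in[M]$ refer to fitted \emph{centers} and $s\in[K]$ to true \emph{means}. We write $\phi_s^*=\phi(\cdot-\mu_s^*)$, and $\E_s$ for the expectation over $X\sim\phi_s^*$. For nonempty $T\subseteq[K]$, let $\bar\mu_T^*=|T|^{-1}\sum_{s\in T}\mu_s^*$. We set
\[
d_0=\min(d,K),\qquad \ell=\sqrt{\log(2M)}>1,\qquad \dist(\mu,p)=\max_{i\in[M]}\|\mu_i-p_i\|.
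\]
The variable $Z$ is a standard normal scalar, with density $\varphi$ and distribution function $\Phi$. The logistic function is $\sigma(x)=1/(1+e^{-x})$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences. A random vector $X$ is \emph{$1$-sub-Gaussian} if $\E e^{\langle v,X-\E X\rangle}\le e^{\|v\|^2/2}$ for all $v$.

\subsection{Stable points and patterns}

The EM weights at $\mu$ are
\[
w_i(x)=\frac{\phi(x-\mu_i)}{\sum_{j}\phi(x-\mu_j)}.
\]
For a center $i$ and a mean $s$ define
\[
\rho_{is}=\|\mu_i-\mu_s^*\|,\qquad a_{is}=\E_s[w_i],\qquad \eps_{is}=\min(a_{is},1-a_{is}).
\]
Thus $a_{is}$ is the fraction of component $s$ assigned to center $i$, and $\eps_{is}$ measures how ambiguous this assignment is. Let
\[
n_i=\sum_s a_{is},\qquad T_i=\{s:a_{is}>\tfrac12\},\qquad
V_i=\sum_s\E_s\big[w_i(1-w_i)(X-\mu_i)(X-\mu_i)^\top\big].
\]
The sets $T_i$ are disjoint and $\sum_i n_i=K$.

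For a direction $\xi=(\xi_1,\dots,\xi_M)$ put $Y_i=\langle\xi_i,X-\mu_i\rangle$. Differentiating \eqref{eq:L} gives
\begin{equation}\label{eq:derivs}
\nabla_{\mu_i}L=\sum_s\E_s[w_i(X-\mu_i)],\qquad
\xi^\top\nabla^2L\,\xi=\sum_s\E_s\Big[\sum_{i<j}w_iw_j(Y_i-Y_j)^2\Big]-\sum_i n_i\|\xi_i\|^2 .
\end{equation}
We call $\mu$ \emph{stable} if
\begin{equation}\label{eq:stable}
\nabla L(\mu)=0\qquad\text{and}\qquad V_i\preceq n_iI_d\quad\text{for all } i.
\end{equation}
Varying one center at a time in \eqref{eq:derivs} shows that every local maximum is stable. Conversely, $(Y_i-Y_j)^2\le2Y_i^2+2Y_j^2$, so
\begin{equation}\label{eq:sufficient}
\nabla L(\mu)=0\ \text{ and }\ 2V_i\prec n_iI_d\ \text{ for all } i\quad\Longrightarrow\quad \mu\text{ is a strict local maximum.}
\end{equation}

\begin{definition}
A \emph{pattern} consists of partitions $[M]=S_1\cup\dots\cup S_q$ and $[K]=P_1\cup\dots\cup P_q$ into nonempty sets, such that $\min(|S_b|,|P_b|)=1$ for every block $b$. Its centers $p=(p_1,\dots,p_M)$ are given by $p_i=\bar\mu^*_{P_b}$ for $i\in S_b$. Its \emph{gap} is
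\[
g=\min\big\{\|\mu_s^*-p_j\|-\|\mu_s^*-p_i\| \;:\; b\in[q],\ s\in P_b,\ i\in S_b,\ j\notin S_b\big\}.
\]
A \emph{Lloyd pattern} is a pattern with $g>0$.
\end{definition}

We denote a pattern by its centers $p$. The distinct centers of a Lloyd pattern form a fixed point, without ties or empty cells, of Lloyd's algorithm \cite{Lloyd} on the $K$ points $\mu_s^*$. A center may be repeated only if its cell is a single point.

\section{THE LOCAL MAXIMA OF THE LIKELIHOOD}

\subsection{Structure}

Our first result locates every center of every stable point. It does not involve $R_{\max}$.

\begin{theorem}\label{thm:structure}
There are universal constants $C_1,C$ such that the following holds. Suppose that
\begin{equation}\label{eq:sep}
R_{\min}\ge C_1(d_0+\ell),
\end{equation}
and let $\mu$ be a stable point, for example a local maximum of $L$.
\begin{enumerate}
\item[(a)] If $T_i\ne\emptyset$, then $\|\mu_i-\bar\mu^*_{T_i}\|\le C(\sqrt{d_0}+\ell)$.
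\item[(b)] If $T_i=\emptyset$, then some $s$ satisfies $\|\mu_i-\mu_s^*\|\le C\ell$ and $a_{is}\ge e^{-C\ell}/M$.
\item[(c)] For every $s$ and every $r\ge C\ell$, we have $\sum_{i:\,\rho_{is}\ge r}\eps_{is}\le CK/r$.
\end{enumerate}
\end{theorem}

Thus every center receives at least a fraction $M^{-1-o(1)}$ of some component, no matter how large the separation is. This is nearly the share it would get if all $M$ centers coincided. So the near-empty class of \cite{Chen} is not needed. Note also that in a fixed dimension, a separation of order $\sqrt{\log M}$ suffices for every $K$.

The next theorem shows that these bounds are tight.

\begin{theorem}\label{thm:lower}
Let $R\ge C$. Each of the following occurs at a strict local maximum of $L$, for some mixture \eqref{eq:model} with $R/2\le R_{\min}\le R$.
\begin{enumerate}
\item[(i)] For any given $1\le t\le cR$: we have $d,M\le CRt$, and some center $i$ has $T_i=\emptyset$, with $\rho_{is}\ge R$ and $a_{is}\le e^{-t^2/2}$ for all $s$.
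\item[(ii)] For any given $2\le d\le R^2$: we have $M=d_0=d$, and some center $i$ has $T_i\neq\emptyset$ and $\|\mu_i-\bar\mu_{T_i}^*\|\ge c\sqrt d$.
\item[(iii)] The same as (ii), with $K\le 202d$ and the lower bound $c\sqrt{d/\log R}$.
\item[(iv)] We have $d=M=2$ and $K\le CR$, and some component at distance $R$ from both centers is split equally between them.
\end{enumerate}
\end{theorem}

Part (i) with $t=1$ shows that Theorem \ref{thm:structure}(b) is false if $C_1$ is replaced by a small constant. With $t=\sqrt R$ it gives a center whose share of the data is smaller than any fixed power of $1/M$. Part (ii) shows that the term $\sqrt{d_0}$ in (a) is needed at arbitrarily large separation. Part (iv) shows that the factor $K$ in (c) is needed. The terms involving $\ell$ in \eqref{eq:sep} and in (a) matter only when $\log M$ exceeds $d_0$. We do not know whether they are necessary.

\subsection{Classification}

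We next compare local maxima with patterns, in both directions.

\begin{theorem}\label{thm:pattern}
There is a universal constant $C$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $r=C(K+\ell)$ and suppose that $R_{\min}\ge10r$. For every stable point $\mu$ there is a pattern $p$ with $\dist(\mu,p)\le4r$ and gap $g\ge-9r$.
\item[(ii)] For every pattern $p$ with gap $g\ge C\sqrt{\log(KM(R_{\max}+2))}$ there is a local maximum $\mu$ with $\dist(\mu,p)\le e^{-g^2/256}$.
\end{enumerate}
\end{theorem}

This leaves undecided the patterns whose gap is close to zero. When the arrangement is fixed and its scale grows, the only such patterns are those with exact ties, which arise for symmetric arrangements. They are never realized, and the classification becomes exact.

\begin{theorem}\label{thm:class}
Fix $M$ and distinct points $\nu_1,\dots,\nu_K\in\R^d$, and let $\mu_s^*=R\nu_s$. There are $R_0,c_0>0$, depending on $M$ and on these points, such that for all $R\ge R_0$:
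\begin{enumerate}
\item[(i)] every stable point, and hence every local maximum, is within $e^{-c_0R^2}$ of a Lloyd pattern;
\item[(ii)] every Lloyd pattern is within $e^{-c_0R^2}$ of a local maximum.
\end{enumerate}
\end{theorem}

The set of Lloyd patterns does not depend on $R$, apart from scaling. For example, let the means be $-R,0,R$ and $M=3$. Up to relabeling, the Lloyd patterns are $(-R,0,R)$, $(-R,-R,R/2)$ and $(-R/2,R,R)$. Theorem \ref{thm:class} extends the exponential accuracy found in \cite{Chen} for three components on the line to all $K$, $M$, $d$ and all arrangements. The dependence of $R_0,c_0$ on the arrangement cannot be removed. Indeed, by Theorem \ref{thm:lower}(iii), the worst-case value of $\|\mu_i-\bar\mu_{T_i}^*\|$ decays no faster than $1/\sqrt{\log R_{\min}}$, even for bounded $K$, $M$ and $d$.

As in \cite{Chen,Jin}, our results concern the population likelihood with fixed equal weights. We do not claim that the local maximum near a given pattern is unique.

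\section{PROOF OF THE STRUCTURE THEOREM}\label{sec:structure}

We first study one center and one component at an arbitrary $\mu$. We then sum over the components and use \eqref{eq:stable}. Proofs omitted here are in Appendix \ref{app:structure}.

The basic estimate is a version of Proposition 4.1 of \cite{SN}. It allows arbitrary centers and does not require $X$ to be Gaussian.

\begin{proposition}\label{prop:pair}
Let $X$ be $1$-sub-Gaussian with mean $z$, and let $0<h\le\frac12(\|z-\mu_j\|-\|z-\mu_i\|)$. Put $A=\|\mu_j-\mu_i\|$ and $\Gamma=\phi(X-\mu_j)/\phi(X-\mu_i)$. Then
\[
\E[w_j(X)]\le e^{-h^2/2}\qquad\text{and}\qquad \E[\log(1+\Gamma)]\le \frac Ah\,e^{-h^2/2}.
\]
\end{proposition}

It follows that distant centers are negligible, even after their weights are multiplied by their distances.

\begin{corollary}\label{cor:tail}
Let $X$ be $1$-sub-Gaussian with mean $z$. Fix $i$ and $\tau\ge0$, and put $A_j=\|\mu_j-\mu_i\|$ and $\Lambda=4\|z-\mu_i\|+8(\ell+\tau)$. Then
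\[
\sum_{j:\,A_j>\Lambda}A_j\,\E[w_j(X)]\le2e^{-\tau^2}.
\]
\end{corollary}

The next three lemmas hold for every $\mu$ and concern a fixed pair $(i,s)$. We drop the indices from $\rho,a,\eps$, and set $t=\sqrt{\log(1/\eps)}$ and
\[
\kappa=\E_s[w_i(1-w_i)],\qquad
y=\frac{\E_s[w_i(X-\mu_i)]}{a},\qquad
u=\frac{\E_s[w_i(1-w_i)(X-\mu_i)]}{\kappa}.
\]
Here $\kappa$ measures the mass of component $s$ near the boundary of the cell of center $i$. The vectors $y$ and $u$ are the average positions, relative to $\mu_i$, of the assigned mass and of the boundary mass. The first lemma says that an ambiguous assignment forces mass onto the boundary.

\begin{lemma}\label{lem:boundary}
We have $\kappa\ge c\,\eps\, t/(\rho+\ell+t)$.
\end{lemma}

The second lemma rests mainly on the log-concavity of $w_i$. Its part (ii) is what gives each center a fair share of the data.

\begin{lemma}\label{lem:tilt}
The following inequalities hold:
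\begin{enumerate}
\item[(i)] $a\ge e^{-\rho^2/4}/M$;
\item[(ii)] $0\le\KL(\phi_s^*\,\|\,f_\mu)\le\log(Ma)+\rho\|y\|$;
\item[(iii)] $\rho\le5\|y\|+10\ell$;
\item[(iv)] $\|u-y\|\le\sqrt{2\log(a/\kappa)}$.
\end{enumerate}
\end{lemma}

Next, let
\[
\zeta=\E_s[w_i(X-\mu_i)]-\mathbf 1\{a>\tfrac12\}\,(\mu_s^*-\mu_i)
\]
be the error in the gradient that results from rounding the assignment to zero or one. For a universal constant $C_0$, call the pair \emph{active} if $\rho\ge C_0\ell$ and, in addition, $a\le\frac12$ or $t\le\rho/4$. For an active pair, $\zeta$ is close to a multiple of $u$.

\begin{lemma}\label{lem:active}
The constant $C_0$ can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] For an active pair, $\kappa\ge c\eps/\rho$ and $\|u\|\ge\rho/6$. Also, $\|\zeta\pm\eps u\|\le C(a+\eps\sqrt\rho)$ for one choice of sign.
\item[(ii)] For an inactive pair, $\|\zeta\|\le C\ell a$. If moreover $\rho\ge C_0\ell$, then $\eps\rho\le Ca$.
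\end{enumerate}
\end{lemma}

We now bring in stability. No separation is needed yet.

\begin{lemma}\label{lem:sum}
Let $\mu$ be stable and $i\in[M]$. Then
\begin{align}
\eps_{is}\rho_{is}&\le Cn_i\qquad\text{whenever }\rho_{is}\ge C_0\ell,\label{eq:single}\\
\sum_{s:\,\rho_{is}\ge C_0\ell}\eps_{is}\rho_{is}&\le Cd_0n_i,\label{eq:trace}\\
\Big\|\sum_{s\in T_i}(\mu_s^*-\mu_i)\Big\|&\le C(\sqrt{d_0}+\ell)\,n_i.\label{eq:pull}
\end{align}
\end{lemma}

\begin{proof}
We index the quantities of the pair $(i,s)$ by $s$. By Jensen's inequality and \eqref{eq:stable},
\begin{equation}\label{eq:W}
W:=\sum_{s=1}^K\kappa_su_su_s^\top\preceq V_i\preceq n_iI_d .
\end{equation}
Hence $\kappa_s\|u_s\|^2\le n_i$ for each $s$. As $W$ has rank at most $d_0$, its trace satisfies $\sum_s\kappa_s\|u_s\|^2\le d_0n_i$. By Lemma \ref{lem:active}, a pair with $\rho_s\ge C_0\ell$ has $\eps_s\rho_s\le C\kappa_s\|u_s\|^2$ if it is active, and $\eps_s\rho_s\le Ca_s$ otherwise. Since $\sum_sa_s=n_i$, this proves \eqref{eq:single} and \eqref{eq:trace}.

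Since $\nabla_{\mu_i}L=0$, the vector in \eqref{eq:pull} equals $-\sum_s\zeta_s$. Let $\mathcal A$ be the set of active $s$, and let $\xi$ be a unit vector. Lemma \ref{lem:active} gives
\[
\Big|\sum_s\langle\zeta_s,\xi\rangle\Big|\le\sum_{s\in\mathcal A}\eps_s|\langle u_s,\xi\rangle|+C\sum_{s\in\mathcal A}\eps_s\sqrt{\rho_s}+C\ell n_i .
\]
We apply the Cauchy--Schwarz inequality to both sums. Using $\eps_s^2/\kappa_s\le C\eps_s\rho_s$, \eqref{eq:trace} and \eqref{eq:W}, the first is at most
\[
\Big(\sum_{s\in\mathcal A}\frac{\eps_s^2}{\kappa_s}\Big)^{1/2}(\xi^\top W\xi)^{1/2}\le C\sqrt{d_0}\,n_i .
\]
Since $\eps_s\le a_s$, the second is at most $n_i^{1/2}(\sum_{s\in\mathcal A}\eps_s\rho_s)^{1/2}\le C\sqrt{d_0}\,n_i$. This proves \eqref{eq:pull}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Part (c) follows by summing \eqref{eq:single} over $i$, because $\sum_in_i=K$.

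Fix $i$, and let $s_0$ index a true mean nearest to $\mu_i$. Every other $s$ has $\rho_{is}\ge R_{\min}/2$. If $C_1$ is large enough, then $R_{\min}/2\ge C_0\ell$, and \eqref{eq:trace} gives $\sum_{s\ne s_0}\eps_{is}\le n_i/2$. As $a_{is}\le\mathbf 1\{s\in T_i\}+\eps_{is}$, we obtain
\begin{equation}\label{eq:load}
n_i\le2\,(|T_i|+\eps_{is_0}).
\end{equation}
If $T_i\ne\emptyset$, then $n_i\le3|T_i|$, and dividing \eqref{eq:pull} by $|T_i|$ proves (a).

Suppose that $T_i=\emptyset$, and consider the pair $(i,s_0)$. Here $\eps=a$, and \eqref{eq:load} reads $n_i\le2a$. Either $\rho<C_0\ell$, or \eqref{eq:single} gives $\rho\le C$. In both cases $\rho\le C\ell$. If $a\ge1/(2M)$, then (b) holds. Otherwise $t\ge\ell$, so Lemma \ref{lem:boundary} gives $\kappa\ge ca$. By \eqref{eq:W}, $\|u\|^2\le n_i/\kappa\le C$. Lemma \ref{lem:tilt}(iv) then gives $\|y\|\le C$, and Lemma \ref{lem:tilt}(ii) gives $Ma\ge e^{-\rho\|y\|}\ge e^{-C\ell}$. This proves (b).
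\end{proof}

\section{PROOF OF THE CLASSIFICATION}\label{sec:class}

The likelihood is very flat when several centers share one component. The following lemma, proved in Appendix \ref{app:class}, takes the place of strong concavity.

\begin{lemma}\label{lem:pile}
Let $S\subseteq[M]$ be nonempty and $f_S=|S|^{-1}\sum_{j\in S}\phi(\cdot-\mu_j)$. For every $i\in S$ and every $s$,
\[
1-e^{-\rho_{is}^2/4}\le|S|\sqrt{\KL(\phi_s^*\,\|\,f_S)}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:pattern}(i)]
Choose the constant in $r$ so large that $r\ge3$, Theorem \ref{thm:structure} applies, the distances in its parts (a) and (b) are at most $r$, and its part (c) gives a bound smaller than one. We record two facts. First,
\begin{equation}\label{eq:almostnearest}
s\in T_i\quad\Longrightarrow\quad\rho_{is}\le\rho_{js}+3\ \text{ for all }j,
\end{equation}
since otherwise Proposition \ref{prop:pair} would give $a_{is}\le e^{-9/8}<\frac12$. Second, if $s$ belongs to no $T_i$, then $\sum_i\eps_{is}=\sum_ia_{is}=1$. So by (c) some center is within $r$ of $\mu_s^*$.

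Call $i$ \emph{merging} if $|T_i|\ge2$. Each non-merging center $i$ is within $r$ of a unique mean, with index $s(i)$. Let $H$ be the set of these indices. For each $s\in H$, form a block from $s$ and the non-merging centers with $s(i)=s$.

Now let $s\notin H$. If $s\in T_i$ for some $i$, attach $s$ to $i$. Otherwise attach it to a center within distance $r$. In both cases that center is merging, because $s\notin H$. For a merging $i$, let $P(i)$ be the set of indices attached to it. An index $s\in P(i)\setminus T_i$ has $\rho_{is}\le r$. An index $s\in T_i\setminus P(i)$ lies in $H$, so $\rho_{is}\le r+3\le2r$ by \eqref{eq:almostnearest}. As $R_{\min}\ge10r$, the sets $P(i)$ and $T_i$ differ in at most one index. Therefore $|P(i)|\ge|T_i|/2\ge1$ and
\[
\|\mu_i-\bar\mu^*_{P(i)}\|\le\frac{r|T_i|+2r}{|P(i)|}\le4r .
\]
Adding the blocks $(\{i\},P(i))$ yields a pattern $p$ with $\dist(\mu,p)\le4r$. If $s$ and $i$ share a block, then $\rho_{is}\le r$ or $s\in T_i$, so $\rho_{is}\le\rho_{js}+r$ for all $j$. Passing from $\mu$ to $p$ gives $g\ge-9r$.
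\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pattern}(ii)]
On the compact set $\mathcal B=\{\mu:\dist(\mu,p)\le1\}$ we compare $L$ with
\[
L_0(\mu)=\sum_{b}\sum_{s\in P_b}\E_s\Big[\log\frac1M\sum_{i\in S_b}\phi(X-\mu_i)\Big].
\]
We may assume $g\ge4$. For $\mu\in\mathcal B$, $s\in P_b$, $i\in S_b$ and $j\notin S_b$, Proposition \ref{prop:pair} applies with $h=g/4$ and $A\le R_{\max}+2$. Since $\log(1+\sum_jx_j)\le\sum_j\log(1+x_j)$ for $x_j\ge0$,
\[
0\le L-L_0\le\delta:=KM(R_{\max}+2)e^{-g^2/32}\qquad\text{on }\mathcal B.
\]
The contribution of block $b$ to $L_0(p)-L_0(\mu)$ is $\frac12|P_b|\,\|\mu_i-p_i\|^2$ if $S_b=\{i\}$, and $\KL(\phi_s^*\|f_{S_b})$ if $P_b=\{s\}$. By Lemma \ref{lem:pile} and the bound $1-e^{-x/4}\ge x/5$ on $[0,1]$,
\[
L_0(p)-L_0(\mu)\ge\frac{\dist(\mu,p)^4}{25M^2}\qquad\text{on }\mathcal B.
\]
A maximizer $\mu$ of $L$ on $\mathcal B$ has $L_0(\mu)\ge L_0(p)-\delta$. Hence $\dist(\mu,p)^4\le25M^2\delta\le e^{-g^2/64}$, by the assumption on $g$. So $\mu$ lies in the interior of $\mathcal B$ and is a local maximum.
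\end{proof}

To exclude ties, we use the two-center reduction once more, this time as a lower bound on $1-w_i$.

\begin{proof}[Proof of Theorem \ref{thm:class}]
In this proof, constants and $O(\cdot)$ terms may depend on $M$, $d$ and $\nu_1,\dots,\nu_K$, but not on $R$ or on the stable point, and $R$ is large. There are finitely many patterns and their gaps are proportional to $R$. So every Lloyd pattern has $g\ge cR$, and (ii) follows from Theorem \ref{thm:pattern}(ii).

Let $\mu$ be stable. Put $p_i=\bar\mu^*_{T_i}$ if $T_i\ne\emptyset$. Otherwise let $p_i$ be the mean given by Theorem \ref{thm:structure}(b). Then $\dist(\mu,p)=O(1)$. Any two averages of true means either coincide or are at least $cR$ apart. Hence Theorem \ref{thm:structure}(c) gives
\begin{equation}\label{eq:smalleps}
\eps_{is}=O(1/R)\qquad\text{whenever }p_i\ne\mu_s^* .
\end{equation}
Let $F_i=\{s\in T_i:\mu_s^*\ne p_i\}$. If $F_i\ne\emptyset$, then $p_i=\bar\mu^*_{F_i}$. If $F_i=\emptyset$, then $p_i$ is a true mean.

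\emph{Step 1: there are no ties.} Let $s\in F_i$ and $j\ne i$. Put $A=\|\mu_j-\mu_i\|$ and $B_s=\frac12(\rho_{js}^2-\rho_{is}^2)$. Keeping two terms in the denominator of $w_i$ gives
\[
\eps_{is}=1-a_{is}\ge\E[\sigma(AZ-B_s)].
\]
If $B_s\le D(1+A)$ with $D\ge0$, the right side is at least $\Phi(-D)\sigma(-D)$. By \eqref{eq:smalleps}, this is impossible when $D=O(1)$.

Suppose that $p_j=p_i$. Since $B_s$ is affine in $\mu_s^*$, its average over $s\in F_i$ is $\frac12(\|p_i-\mu_j\|^2-\|p_i-\mu_i\|^2)=O(1)$. Some $s\in F_i$ then has $B_s\le O(1)$, which is impossible. Hence $p_j\ne p_i$ and $A\ge cR$. If now $\|\mu_s^*-p_j\|\le\|\mu_s^*-p_i\|$, then $B_s\le O(R)=O(A)$, which is also impossible. Thus
\begin{equation}\label{eq:strict}
\|\mu_s^*-p_j\|>\|\mu_s^*-p_i\|\qquad\text{for all }s\in F_i\text{ and }j\ne i .
\end{equation}

\emph{Step 2: $p$ is a Lloyd pattern.} If $\mu_s^*$ equals no $p_i$, then \eqref{eq:smalleps} and $\sum_ia_{is}=1$ show that $s$ lies in some $F_i$. So by \eqref{eq:strict}, every true mean has a unique nearest point in the set $\{p_1,\dots,p_M\}$. Group the indices with equal $p_i$ into sets $S_b$, and let $P_b$ index the means whose nearest point is the common value $p_{(b)}$. Then
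\[
P_b=\{s:\mu_s^*=p_{(b)}\}\cup\bigcup_{i\in S_b}F_i .
\]
If $F_i\ne\emptyset$ for some $i\in S_b$, then $S_b=\{i\}$ by \eqref{eq:strict}, and $\bar\mu^*_{P_b}=p_{(b)}$. Otherwise $p_{(b)}$ is a true mean and $P_b$ consists of its index alone. Hence $p$ is a Lloyd pattern, and its gap is at least $cR$.

\emph{Step 3: the error is exponentially small.} By Proposition \ref{prop:pair}, $a_{js}\le e^{-cR^2}$ whenever $j$ and $s$ are in different blocks. For $i\in S_b$, let $\tilde w_i$ be the weight computed from the centers in $S_b$ alone, so that $0\le\tilde w_i-w_i\le\sum_{j\notin S_b}w_j$. Since $\nabla_{\mu_i}L=0$ and $\E_s\|X-\mu_i\|^2=O(R^2)$ for all $s$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:blockgrad}
\Big\|\sum_{s\in P_b}\E_s[\tilde w_i(X-\mu_i)]\Big\|\le e^{-cR^2}.
\end{equation}
If $S_b=\{i\}$, the left side is $|P_b|\,\|p_i-\mu_i\|$, as required. Otherwise $P_b=\{s\}$. Choose $i\in S_b$ with $\E_s[\tilde w_i]\le1/|S_b|$, and apply Lemma \ref{lem:tilt} to the fitted mixture $f_{S_b}$ and the pair $(i,s)$. As $\rho=O(1)$, part (i) of that lemma and \eqref{eq:blockgrad} give $\|y\|\le e^{-cR^2}$. Part (ii) then gives $\KL(\phi_s^*\|f_{S_b})\le e^{-cR^2}$. By Lemma \ref{lem:pile}, every center in $S_b$ is within $e^{-cR^2}$ of $\mu_s^*$.
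\end{proof}

\section{PROOF OF THE LOWER BOUNDS}\label{sec:lower}

All four examples come from one construction. We first fix the fitted centers, and then choose true means for which they form a local maximum.

Let $R$ be large, let $1\le m\le R^2$ be an integer, and let $0\le t\le R/10$. We work in dimension $d=m+1$, with standard basis $e_1,\dots,e_{m+1}$. Set $\mathcal V=\{e_1,\dots,e_m\}$ in the \emph{one-sided} version, and $\mathcal V=\{\pm e_1,\dots,\pm e_m\}$ in the \emph{two-sided} version. The fitted centers are a hub $\mu_0=0$ and leaves $\mu_v=2Rv$ for $v\in\mathcal V$.

Let $N$ be the smallest odd integer that is at least $100(1+Re^{-t^2/2})$. There are two kinds of true means. Each $v\in\mathcal V$ has a \emph{boundary mean} $(R+t)v$. Each leaf $i$, and in the one-sided version also the hub, has $N$ \emph{anchors}
\[
\mu_i+\beta_i+kRe_{m+1},\qquad k\in\mathbb Z,\quad |k|\le(N-1)/2,
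\]
with a shift $\beta_i\perp e_{m+1}$ of norm at most $R/10$. For all such shifts, $R/2\le R_{\min}\le R$. The next lemma is proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:construction}
There are universal constants $C_2,c_2$ such that the following holds for $R\ge C$. In the two-sided version, assume that $1\le t\le c_2R$ and $m=\lceil C_2Rt\rceil$. Then in both versions the shifts can be chosen so that $\mu$ is a strict local maximum. The set $T_0$ consists of the anchors of the hub, and every other mean has $a_{0s}\le e^{-t^2/2}$. In the one-sided version,
\[
\|\beta_0\|\ge\frac{c\sqrt m\,R\,e^{-t^2/2}}{(1+t)N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hub of the two-sided version gives (i). In the one-sided version, $M=d_0=m+1$ and $\bar\mu^*_{T_0}-\mu_0=\beta_0$. Taking $t=1$ gives $N\le CR$, and hence (ii). Taking $t=\sqrt{2\log R}$ gives $N=201$ and $K=202d-1$, and hence (iii). For (iv), take the one-sided version with $m=1$ and $t=0$. Then $K=2N+1\le CR$, and the boundary mean is the midpoint of the two centers.
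\end{proof}

\appendix

\section{PROOFS FOR SECTION \ref{sec:structure}}\label{app:structure}

\subsection{Preliminaries}

We use three classical results.
\begin{enumerate}
\item[(P1)] A density $e^{-U}$ with $\nabla^2U\succeq I_d$ has covariance at most $I_d$ \cite{BL}. The same holds for all its exponential tilts. So its cumulant generating function has Hessian at most $I_d$, and the distribution is $1$-sub-Gaussian.
\item[(P2)] The convolution of two log-concave functions is log-concave \cite{Prekopa}.
\item[(P3)] Let $X$ be Gaussian with covariance $I_d$ and let $\psi:\R^d\to[0,1]$ be smooth. The Gaussian isoperimetric inequality \cite{Borell,ST} and the co-area formula give
\[
\E\|\nabla\psi(X)\|\ge\int_0^1\mathcal I\big(\Pr(\psi(X)>x)\big)\,dx,\qquad \mathcal I=\varphi\circ\Phi^{-1}.
\]
Moreover, $\mathcal I(x)\ge cx\sqrt{\log(2/x)}$ for $0<x\le3/4$.
\end{enumerate}
We also use the following standard bound.

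\begin{lemma}\label{lem:shift}
Let $X$ be $1$-sub-Gaussian with mean $z$, let $\psi:\R^d\to[0,1]$, and let $\bar\psi=\E[\psi(X)]>0$. Then $\|\E[\psi(X)(X-z)]\|\le\bar\psi\sqrt{2\log(1/\bar\psi)}$.
\end{lemma}

\begin{proof}
For a unit vector $\xi$ and $\lambda>0$, Jensen's inequality under the law reweighted by $\psi/\bar\psi$ gives
\[
\frac{\lambda}{\bar\psi}\,\E[\psi(X)\langle\xi,X-z\rangle]\le\log\frac{\E[\psi(X)e^{\lambda\langle\xi,X-z\rangle}]}{\bar\psi}\le\frac{\lambda^2}2+\log\frac1{\bar\psi}.
\]
Divide by $\lambda$ and optimize over $\lambda$.
\end{proof}

Finally, as a function of $x$, $-\log w_i$ is the logarithm of a sum of exponentials of affine functions. So $w_i$ is log-concave. Its gradient is
\begin{equation}\label{eq:gradx}
\nabla_xw_i=w_i\sum_jw_j(\mu_i-\mu_j).
\end{equation}

\subsection{Proof of Proposition \ref{prop:pair} and Corollary \ref{cor:tail}}

As in \cite{SN}, we have $w_j\le\Gamma/(1+\Gamma)$, and $\Gamma$ depends on a single coordinate of $X$:
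\[
\log\Gamma=\langle\mu_j-\mu_i,X-z\rangle-B,\qquad B=\tfrac12\big(\|z-\mu_j\|^2-\|z-\mu_i\|^2\big).
\]
By the triangle inequality, $B\ge hA$ and $h\le A/2$. With $\lambda=h/A\in(0,\frac12]$ we get
\[
\E[\Gamma^\lambda]\le e^{\lambda^2A^2/2-\lambda hA}=e^{-h^2/2}.
\]
The proposition follows from $\Gamma/(1+\Gamma)\le\Gamma^\lambda$ and $\lambda\log(1+\Gamma)\le\log(1+\Gamma^\lambda)\le\Gamma^\lambda$.

For the corollary, let $A_j>\Lambda$. Then $\|z-\mu_j\|-\|z-\mu_i\|\ge A_j-2\|z-\mu_i\|\ge A_j/2$, so we may take $h=A_j/4$. Since $xe^{-x^2/64}\le4$,
\[
A_j\E[w_j]\le A_je^{-A_j^2/32}\le4e^{-A_j^2/64}\le4e^{-\ell^2-\tau^2}=\frac{2e^{-\tau^2}}M .
\]
Summing over $j$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:boundary}}

Let $\psi=w_i$ if $a\le\frac12$, and $\psi=1-w_i$ otherwise. Then $\E_s[\psi]=\eps$ and $\E_s[\psi(1-\psi)]=\kappa$. If $\kappa\ge\eps/6$ the claim is clear, so assume $\kappa<\eps/6$. Pointwise,
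\[
(\psi-\tfrac23)_+\ge\psi(\psi-\tfrac23)=\tfrac13\psi-\psi(1-\psi).
\]
Hence $\int_{2/3}^1\Pr(\psi>x)\,dx\ge\eps/3-\kappa\ge\eps/6$. For $x\ge\frac23$, Markov's inequality gives $\Pr(\psi>x)\le3\eps/2\le3/4$. So (P3) yields
\[
\E_s\|\nabla w_i\|\ge c'\eps t
\]
for a universal $c'>0$. On the other hand, by \eqref{eq:gradx} and Corollary \ref{cor:tail}, for every $\tau\ge0$,
\[
\E_s\|\nabla w_i\|\le\sum_{j\ne i}A_j\E_s[w_iw_j]\le(4\rho+8\ell+8\tau)\kappa+2e^{-\tau^2}.
\]
Take $\tau=C't$, so that $e^{-\tau^2}=\eps^{C'^2}$. Since $\eps\le\frac12$ and $t\ge\sqrt{\log2}$, a large universal $C'$ makes the last term at most $c'\eps t/2$. Comparing the two bounds proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}

With $\mu$ held fixed, define
\[
G(v)=\int\phi(x-v)\,\frac{\phi_s^*(x)}{f_\mu(x)}\,dx .
\]
The ratio $\phi_s^*/f_\mu$ is log-concave and grows at most exponentially. So $G$ is finite and smooth, and it is log-concave by (P2). Also $G(\mu_i)=Ma$ and $\nabla\log G(\mu_i)=y$.

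(i) By the Cauchy--Schwarz inequality,
\[
e^{-\rho^2/4}=\Big(\int\sqrt{\phi(x-\mu_i)\phi_s^*(x)}\,dx\Big)^2\le G(\mu_i)\int f_\mu=Ma .
\]

(ii) By Jensen's inequality and the concavity of $\log G$,
\[
\KL(\phi_s^*\|f_\mu)\le\log G(\mu_s^*)\le\log(Ma)+\langle y,\mu_s^*-\mu_i\rangle .
\]

(iii) Let $Q$ be the distribution with density $w_i\phi_s^*/a$. Its mean is $z=\mu_i+y$, and it is $1$-sub-Gaussian by (P1). Stein's identity $\E_s[w_i(X-\mu_s^*)]=\E_s[\nabla w_i]$ and \eqref{eq:gradx} give
\[
z-\mu_s^*=\sum_j\E_Q[w_j]\,(\mu_i-\mu_j).
\]
Corollary \ref{cor:tail}, applied under $Q$ with $\tau=0$, bounds the norm of this vector by $4\|y\|+8\ell+2$. Hence $\rho\le\|y\|+\|z-\mu_s^*\|\le5\|y\|+10\ell$.

(iv) Apply Lemma \ref{lem:shift} under $Q$ with $\psi=1-w_i$. Here $\E_Q[\psi]=\kappa/a$ and $\E_Q[\psi\,(X-z)]=(\kappa/a)(u-y)$. \qed

\subsection{Proof of Lemma \ref{lem:active}}

Let $\psi$ be as in the proof of Lemma \ref{lem:boundary}. Put $\omega=1$ if $a\le\frac12$, and $\omega=-1$ otherwise. Then $\zeta=\omega\,\E_s[\psi\,(X-\mu_i)]$, and Lemma \ref{lem:shift} gives
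\begin{equation}\label{eq:zeta}
\|\zeta-\omega\eps(\mu_s^*-\mu_i)\|\le\sqrt2\,\eps t,\qquad\text{so}\qquad\|\zeta\|\le\eps(\rho+\sqrt2\,t).
\end{equation}
The ratio $t/(\rho+\ell+t)$ increases with $t$, and $t\ge\sqrt{\log2}$. So Lemma \ref{lem:boundary} gives, whenever $\rho\ge\ell$,
\begin{equation}\label{eq:kappa}
\kappa\ge c\eps/\rho\qquad\text{and hence}\qquad\sqrt{2\log(\eps/\kappa)}\le C\sqrt\rho .
\end{equation}
These constants do not depend on $C_0$.

\emph{Case $a\le\frac12$.} Here $\eps=a$ and $\zeta=ay$. For an active pair, Lemma \ref{lem:tilt}(iv) and \eqref{eq:kappa} give $\|u-y\|\le C\sqrt\rho$. Hence $\|\zeta-\eps u\|\le C\eps\sqrt\rho$. By Lemma \ref{lem:tilt}(iii),
\[
\|u\|\ge\rho/5-2\ell-C\sqrt\rho\ge\rho/6,
\]
provided that $C_0$ is large. An inactive pair has $\rho<C_0\ell$. Since $t\le\rho/2+\ell$ by Lemma \ref{lem:tilt}(i), the bound \eqref{eq:zeta} gives $\|\zeta\|\le C\ell a$.

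\emph{Case $a>\frac12$.} Here $\eps t\le1\le2a$. An active pair has $t\le\rho/4$. Lemma \ref{lem:shift} applied to $w_i(1-w_i)$, together with \eqref{eq:kappa}, gives
\[
\|u-(\mu_s^*-\mu_i)\|\le\sqrt{2\log(1/\kappa)}\le\sqrt2\,t+C\sqrt\rho .
\]
For large $C_0$ the right side is at most $\rho/2$, so $\|u\|\ge\rho/2$. Combining this display with \eqref{eq:zeta},
\[
\|\zeta+\eps u\|\le2\sqrt2\,\eps t+C\eps\sqrt\rho\le C(a+\eps\sqrt\rho).
\]
For an inactive pair with $\rho<C_0\ell$, we have $\eps\rho\le C_0\ell a$. For an inactive pair with $\rho\ge C_0\ell$, we have $\rho<4t$ and so $\eps\rho\le8a$. In both cases \eqref{eq:zeta} gives $\|\zeta\|\le C\ell a$. \qed

\section{PROOFS FOR SECTION \ref{sec:class}}\label{app:class}

\begin{proof}[Proof of Lemma \ref{lem:pile}]
Let $\xi$ be a unit vector with $\langle\xi,\mu_i-\mu_s^*\rangle=\rho_{is}$, and let $\psi(x)=\exp(-\langle\xi,x-\mu_s^*\rangle^2/2)\in[0,1]$. The expectation of $\psi$ under $\phi(\cdot-v)$ is $2^{-1/2}\exp(-\langle\xi,v-\mu_s^*\rangle^2/4)$, which is largest at $v=\mu_s^*$. Therefore
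\[
\int\psi\,(\phi_s^*-f_S)\ge\frac{1-e^{-\rho_{is}^2/4}}{\sqrt2\,|S|}.
\]
By Pinsker's inequality, the left side is at most $\sqrt{\KL(\phi_s^*\|f_S)/2}$.
\end{proof}

\section{PROOFS FOR SECTION \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:construction}]
\emph{Reduction to two centers.} The weights do not depend on the last coordinate of $x$, so we may delete that coordinate when applying Proposition \ref{prop:pair}. For an anchor of center $i$, discard all centers other than $i$. For the boundary mean $(R+t)v$, discard all centers other than the hub and the leaf $v$. In both cases the proposition applies with $h=R/2$, so each discarded weight has expectation at most $e^{-R^2/8}$.

Recomputing the weights from the retained centers changes each of them by at most the sum of the discarded weights. The quantities $K,M,d$ and all distances are bounded by a fixed power of $R$. By the Cauchy--Schwarz inequality, this replacement changes each of $n_i$, $\nabla_{\mu_i}L$ and $V_i$ by at most $\eta=e^{-R^2/20}$ in norm, uniformly over the shifts.

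For the boundary mean $(R+t)v$, write $\langle X,v\rangle=R+t+Z$. After the replacement, the hub has weight $\bar w=\sigma(-2R(t+Z))$ and the leaf has weight $1-\bar w$. Let $\alpha=\E[\bar w]$. Then
\begin{equation}\label{eq:alpha}
\frac{c\,e^{-t^2/2}}{1+t}\le\frac{\Phi(-t)}2\le\alpha\le\min\big(\tfrac12,e^{-t^2/2}\big),
\end{equation}
where the upper bounds follow from symmetry and from Proposition \ref{prop:pair}. Since $w_0\le\bar w$, this bound and the bound on the discarded weights prove the claims about $T_0$ and $a_{0s}$.

\emph{The gradient.} By Lemma \ref{lem:shift} and \eqref{eq:alpha}, $|\E[\bar wZ]|\le\alpha R/2$. Thus $\gamma_0=\E[\bar w(R+t+Z)]$ lies in $[\alpha R/2,2\alpha R]$. Also, $\gamma_1=\E[(1-\bar w)(t+Z-R)]$ satisfies $|\gamma_1|\le R+1$. For each leaf, and for the one-sided hub,
\begin{equation}\label{eq:examplegrad}
\|\nabla_{\mu_v}L-N\beta_v-\gamma_1v\|\le\eta,\qquad
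\Big\|\nabla_{\mu_0}L-N\beta_0-\gamma_0\sum_{v\in\mathcal V}v\Big\|\le\eta .
\end{equation}
By reflection symmetry, the last coordinate of each gradient is zero.

Consider the continuous map that sends the shifts $(\beta_i)$ to $(\beta_i-N^{-1}\nabla_{\mu_i}L)$. Since $N\ge100(1+\alpha R)$ and $m\le R^2$, \eqref{eq:examplegrad} shows that each image vector has norm at most $R/10$. By Brouwer's theorem the map has a fixed point, at which the gradient of every center with anchors vanishes. In the two-sided version we restrict to shifts with $\beta_{-v}=-\beta_v$. The configuration is then invariant under $x\mapsto-x$, so the map preserves this restriction and $\nabla_{\mu_0}L=0$. Hence $\nabla L=0$ in both versions. In the one-sided version, \eqref{eq:examplegrad} gives $N\|\beta_0\|\ge\gamma_0\sqrt m-\eta$. By \eqref{eq:alpha} and $t\le R/10$, this implies the stated bound on $\|\beta_0\|$.

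\emph{The Hessian.} The variable $x=t+Z$ has density $\varphi(x-t)\le\varphi(t)e^{R|x|}$, and $\bar w(1-\bar w)\le e^{-2R|x|}$. Therefore
\[
\E[\bar w(1-\bar w)]\le\frac{2\varphi(t)}R,\qquad
\E[\bar w(1-\bar w)(x\pm R)^2]\le\varphi(t)\int e^{-R|x|}(2R^2+2x^2)\,dx\le5R\varphi(t).
\]
The coordinates of $X$ orthogonal to $v$ are centered and independent of $\bar w$. So this boundary mean contributes at most $\varphi(t)(5Rvv^\top+2R^{-1}I_d)$ to each of $V_0$ and $V_v$. After the replacement, the anchors contribute nothing. Since $\sum_{v\in\mathcal V}vv^\top\preceq2I_d$, every center satisfies
\[
V_i\preceq\big(\varphi(t)(10R+4m/R)+\eta\big)I_d\preceq\big(6Re^{-t^2/2}+\eta\big)I_d .
\]
A center with anchors has $n_i\ge N-\eta$, and so $2V_i\prec n_iI_d$.

The two-sided hub has $n_0\ge2m\alpha-\eta\ge cm\varphi(t)/t$, and $\eta\le\varphi(t)$. So it suffices that
\[
2(10R+4m/R+1)<cm/t .
\]
This holds for $m=\lceil C_2Rt\rceil$ and $t\le c_2R$, if $C_2$ is chosen large and then $c_2$ small. The same choice ensures $m\le R^2$. By \eqref{eq:sufficient}, $\mu$ is a strict local maximum.
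\end{proof}

\end{document}
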